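# On Invariant Pairs of Convex Sets for Safety Control with Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety with preview is usually studied through an augmented system whose dimension grows with the preview time. We ask whether a single system, with the state dimension of the plant, can tell if any preview time makes the plant safe. For dynamics affine in the state and input, with a compact convex safe set and a stabilizability assumption, we show that it can, up to an arbitrarily small margin in the safe set. The system is the plant with one extra input and one extra disturbance, both ranging over the same large ball, and it uses only one step of preview. Its invariant sets represent formal differences of two convex sets, which may have negative width. We determine which shapes can replace the ball, and for linear systems we bound the dimension of the subtracted set by the preview time. For flow networks with hyperbox constraints and disturbances, we obtain an exact criterion in closed form.

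## I. Introduction

A controller with preview measures disturbances some steps before they act. When state and input constraints must hold forever, this can decide whether a safe controller exists at all. The standard analysis appends the $p$ previewed disturbances to the state and computes the maximal controlled invariant set $C_{max,p}$. If this set is empty, one can increase $p$ and try again in a higher dimension.

Liu and Ozay [1] bound every $C_{max,p}$ from outside using a system in which the disturbance collaborates with the controller. This bound is computed in the original state space, but it can be nonempty when every $C_{max,p}$ is empty [1, Example 4]. In [2] they prove, for linear systems, that the projections of $C_{max,p}$ approach the bound exponentially fast. Their assumptions include that some $C_{max,p}$ is nonempty. For Brunovsky systems with hyperbox safe sets, [1] decides nonemptiness exactly. In its ten-dimensional example, the tolerable disturbance stops growing at $p=6$, at the value $2/9$. We ask: *what invariant object in the original state space accounts for such a limit, and does one always exist?*

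For quadratic criteria, preview problems reduce to Riccati equations of fixed size [3], and the $H_\infty$ performance tends to the noncausal optimum [4]. To our knowledge, no counterpart of the former is known for controlled invariant sets of general linear systems.

Our answer draws on several existing ideas. Formal differences of convex sets are known as virtual polytopes [5] and, in one dimension, as improper intervals [6]. In finite-horizon linear differential games, feedback solutions arise from open-loop formulas by repeated convexification [7]. Inequality (6) below is a dissipation inequality in the sense of [8], written for dual variables. We pass from infinite to finite preview by averaging staggered plans as in [9], and claim no novelty for that step.

Our contributions concern dynamics affine in the state and input, with compact convex safe sets. Items (i) and (ii) assume stabilizability and allow an arbitrarily small margin.

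(i) We introduce a *credit system* with the state dimension of the plant. Some preview time makes the plant safe if and only if one step of preview makes the credit system safe, for a sufficiently large ball of credit. The error is of order $1/r$ in the radius $r$, and this order is sharp.

(ii) In dimension at least two, another convex set can replace the ball for all linear plants if and only if it is smooth. For linear plants with $m$ inputs, $p$ steps of preview require a credit set of dimension at most $m(p-1)$.

(iii) For network systems with hyperbox safe and disturbance sets, two equilibria decide safety with infinite preview. If the network is lossless, they also give a sufficient preview time, which is at most the state dimension.

Section II fixes the setting. Section III contains the general results and Section IV treats networks. Section V gives two examples and Section VI concludes. The proofs are in the Appendix.

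**Notation:** $|\cdot|$ is the Euclidean norm, $\mathbb B$ is its closed unit ball, and $e_i$ is the $i$th unit vector. Sums of sets are Minkowski sums. We write $S^\epsilon=S+\epsilon\mathbb B$ and $P\ominus Q=\{x\mid x+Q\subseteq P\}$. The support function of $P$ is $h_P(\mu)=\max_{x\in P}\mu\cdot x$. A nonempty compact convex set is *smooth* if each of its points has at most one outer unit normal.

## II. Preliminaries

We consider the system
$$\Sigma:\quad x(t+1)=f(x(t),u(t),d(t)),\qquad f(x,u,d)=A(d)x+B(d)u+E(d), \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $d$ in a nonempty set $D$. This includes switched and parameter-varying systems. We call $\Sigma$ *linear* if $D\subseteq\mathbb R^n$ and $f=Ax+Bu+d$. Throughout, the safe set $S\subseteq\mathbb R^{n+m}$ is nonempty, compact and convex, and $R>0$ satisfies $|x|\le R$ for all $(x,u)\in S$.

With preview $p$, the input $u(t)$ may depend on the disturbances up to $d(t+p-1)$. As in [1], the augmented state is $(x(t),d(t),\dots,d(t+p-1))$, and $C_{max,p}(S)$ is the maximal controlled invariant set of the augmented system. It consists of the augmented states from which some controller with preview $p$ keeps $(x,u)\in S$ forever. The controller may have memory, since the augmented states it visits form a controlled invariant set.

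For $w\in D^{\mathbb N}$, let $V(w)$ be the set of initial states of the trajectories that stay in $S$ forever under the disturbance sequence $w$. This set is compact and convex.

**Definition 1.** $\Sigma$ is *safe in $S$ with preview $p$* if $C_{max,p}(S)\ne\emptyset$. It is *safe in $S$ with infinite preview* if $V(w)\neq\emptyset$ for all $w$.

The first property implies the second: start in $C_{max,p}(S)$ and let $w$ follow the initial preview, so that $x(p)\in V(w)$. The initial states that are safe whatever the preview shows form the sets
$$I_p(S)=\{x\mid \{x\}\times D^p\subseteq C_{max,p}(S)\}\ \subseteq\ I_\infty(S)=\bigcap_w V(w).$$

**Assumption 1.** There are a compact convex set $\Omega\ni0$ and $\kappa>0$ such that for all $z\in\Omega$ and $d\in D$, some $v$ satisfies $|(z,v)|\le\kappa$ and $A(d)z+B(d)v+\mathbb B\subseteq\Omega$.

Every stabilizable linear system satisfies this assumption, with constants independent of $D$. Take $v=Kz$ with $A+BK$ Schur, and $\Omega=\sum_{k\ge0}(A+BK)^k\mathbb B$.

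**Lemma 1.** Suppose Assumption 1 holds and $\Sigma$ is safe in $S$ with infinite preview. Then for every $p\ge1$, $\Sigma$ is safe in $S^{2\kappa R/p}$ with preview $p$, and $I_\infty(S)\subseteq I_p(S^{2\kappa R/p})$.

## III. Analytical Results

### A. The credit system

For a nonempty compact convex set $Q\subseteq\mathbb R^n$, define the *credit system*
$$a(t+1)=f\big(a(t)-b(t),u(t),d(t)\big)+q(t). \tag{2}$$
Its state is $a\in\mathbb R^n$. Its input $(u,b)$ must satisfy $b\in Q$ and $(a-b,u)\in S$. Its disturbance is $(d,q)\in D\times Q$, and the controller sees only the current value. Thus the controller may displace the state at the start of each step, and an adversary displaces it at the end.

**Definition 2.** Nonempty compact convex sets $P,Q\subseteq\mathbb R^n$ form an *invariant pair in $S$* if for all $a\in P$, $d\in D$ and $q\in Q$ there are $b\in Q$ and $u$ with
$$(a-b,u)\in S,\qquad f(a-b,u,d)+q\in P. \tag{3}$$

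For fixed $Q$, this is ordinary controlled invariance of $P$ for (2), with the current disturbance measured. The usual iteration [10] therefore applies:
$$P_0=PROJ_{1:n}(S)+Q,\qquad P_{k+1}=\bigcap_{d\in D,\ q\in Q}\big(Pre_d(P_k-q)+Q\big), \tag{4}$$
where $PROJ_{1:n}$ is the projection onto $x$, and
$$Pre_d(Y)=\{x\mid\exists u:\ (x,u)\in S,\ f(x,u,d)\in Y\}. \tag{5}$$
The sets $P_k\subseteq\mathbb R^n$ are compact, convex and nested. By compactness, their intersection $P_{max}(Q,S)$ is the largest $P$ that pairs with $Q$, and it is empty if there is none.

**Lemma 2.** $(P,Q)$ is an invariant pair in $S$ if and only if $\phi=h_P-h_Q$ satisfies, for all $\mu,\lambda\in\mathbb R^n$ and $d\in D$,
$$\phi(\mu)-\phi(\lambda)\le H_d(\mu,\lambda):=\max_{(x,u)\in S}\big[\mu\cdot x-\lambda\cdot f(x,u,d)\big]. \tag{6}$$

In particular, adding the same compact convex set to $P$ and $Q$ preserves invariance. Invariance is a property of the formal difference of $P$ and $Q$, whose width $\phi(\mu)+\phi(-\mu)$ can be negative.

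The pair $(J,\{0\})$ is invariant exactly when $J$ is controlled invariant with the current disturbance measured. The pair $(\{0\},-J)$ is invariant exactly when $J$ has this property in reversed time: for every $y\in J$ and $d\in D$ there is $(x,u)\in S$ with $x\in J$ and $f(x,u,d)=y$. For $n=1$, cancelling the shorter interval reduces every pair to one of these two types.

**Example 1.** Let $f=2x+u+d$, $D=[-1,1]$ and $S=[-1,1]\times\{0\}$. The pair $(\{0\},[-1,1])$ is invariant, with $b=(d+q)/2$. Here $V(w)=\{-\sum_t2^{-t-1}w(t)\}$ depends on the whole sequence, so no finite preview suffices in $S$ itself. A margin is therefore needed in the second part of the next theorem. ∎

### B. Credit is equivalent to preview

**Theorem 1.** Let $(P,Q)$ be an invariant pair in $S$. Then $\Sigma$ is safe in $S$ with infinite preview, and $P\ominus Q\subseteq I_\infty(S)$. Under Assumption 1, $\Sigma$ is also safe in $S^{2\kappa R/p}$ with preview $p$, for every $p\ge1$.

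The proof chooses the adversary's displacement at each step to equal the controller's displacement at the next, so that the two cancel. Our main result is the converse. Although the adversary in (2) is free to choose any displacement, enough credit recovers the whole benefit of preview.

**Theorem 2.** Suppose Assumption 1 holds and $\Sigma$ is safe in $S$ with finite or infinite preview.

(a) For every $r\ge2R$ there is an invariant pair $(P,r\mathbb B)$ in $S^{\kappa R^2/r}$ with $I_\infty(S)\subseteq P\ominus r\mathbb B$.

(b) If $Q_0$ is smooth and $\epsilon>0$, then for all large $r$ there is an invariant pair $(P,rQ_0)$ in $S^\epsilon$.

(c) For every $\epsilon>0$ there is an invariant pair of polytopes in $S^\epsilon$.

The bound in (a) does not involve the preview time. If iteration (4) with $Q=r\mathbb B$ and safe set $S^{\kappa R^2/r}$ becomes empty, then $C_{max,p}(S)=\emptyset$ for every $p$. The two theorems also locate the safe initial states. Under Assumption 1, for $r\ge 2R$,
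$$P_{max}(r\mathbb B,S)\ominus r\mathbb B\ \subseteq\ I_\infty(S)\ \subseteq\ P_{max}(r\mathbb B,S^{\kappa R^2/r})\ominus r\mathbb B.$$

Say that a property holds *strictly* in $S$ if it holds in some compact convex subset of the interior of $S$. Such a subset can be slightly enlarged within the interior, so Theorems 1 and 2 give the following.

**Corollary 1.** Under Assumption 1, the following are equivalent:

1. $\Sigma$ is strictly safe in $S$ with some finite preview.
2. For all large $r$, some pair $(P,r\mathbb B)$ is strictly invariant in $S$.
3. Some pair of polytopes in $\mathbb R^n$ is strictly invariant in $S$.

For linear systems we can express this through disturbance tolerance. Replace $D$ by $cD$. Let $c_p$, for $p\le\infty$, be the supremum of the $c\ge0$ for which $\Sigma$ is safe in $S$ with preview $p$. Let $c(Q)$ be the supremum of those for which $P_{max}(Q,S)\ne\emptyset$.

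**Corollary 2.** Let $\Sigma$ be linear and stabilizable, with $\sigma\mathbb B\subseteq S$ for some $\sigma>0$. Then for $r\ge2R$,
$$c(r\mathbb B)\ \le\ \lim_{p\to\infty}c_p=c_\infty\ \le\ \Big(1+\frac{\kappa R^2}{\sigma r}\Big)\,c(r\mathbb B).$$

### C. Shape and dimension of the credit set

A large hyperbox would be more convenient than a large ball. However, no fixed polytope works for all plants, even though Theorem 2(c) provides a polytope for each plant and margin.

**Theorem 3.** Let $n\ge2$, and let $Q_0\subseteq\mathbb R^n$ be nonempty, compact and convex.

(a) If $Q_0$ is smooth, then $c(rQ_0)\to c_\infty$ as $r\to\infty$, under the assumptions of Corollary 2.

(b) If $Q_0$ is not smooth, then for every $\eta>0$ there is a controllable linear system on $\mathbb R^n$, with polytopes $D$ and $S$ and $0\in\operatorname{int}S$, such that $c_2=c_\infty=1+\eta$ and $c(rQ_0)\le2\eta$ for all $r>0$.

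(c) Some controllable linear system on $\mathbb R^n$, with polytopes $D$ and $S$ and $0\in\operatorname{int}S$, satisfies $c_\infty-c(r\mathbb B)\ge1/(2r+2)$ for all $r>0$.

A short preview requires credit in only a few directions.

**Theorem 4.** Let $\Sigma$ be linear, stabilizable and safe in $S$ with preview $p\ge1$. For every $\epsilon>0$ there is an invariant pair $(P,Q)$ in $S^\epsilon$ such that $Q$ is a ball in
$$W=\operatorname{im}[B,\ AB,\ \dots,\ A^{p-2}B],$$
where $W=\{0\}$ if $p=1$. In particular, $\dim Q\le m(p-1)$.

## IV. Network Systems with Hyperbox Safe Sets

We call a linear system a *network system* if

- $A$ is nonnegative and has at most one nonzero entry in each column, and
- $B$ has at most one positive and at most one negative entry in each column.

It is *lossless* if all nonzero entries of $A$ and $B$ have modulus one. States can be read as material in storage or in transit, and inputs as controlled flows. Robust control of such networks without preview is studied in [11]. Brunovsky systems are lossless network systems.

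In this section $S$ is a compact hyperbox, so the inputs are bounded, and $D=\prod_i[\underline d_i,\overline d_i]$. A *safe equilibrium for $d$* is a point $(x,u)\in S$ with $x=Ax+Bu+d$. Neither stabilizability nor a margin is needed below.

**Theorem 5.** For a network system, the following are equivalent:

(a) $\Sigma$ is safe in $S$ with infinite preview.

(b) There are safe equilibria $(\underline x,\underline u)$ for $\underline d$ and $(\overline x,\overline u)$ for $\overline d$.

(c) There is an invariant pair of hyperboxes in $S$.

Given (b), one such pair is
$$P=\prod_i\big[\underline x_i,\ \max(\underline x_i,\overline x_i)\big],\qquad Q=\prod_i\big[0,\ \max(0,\underline x_i-\overline x_i)\big]. \tag{7}$$

The pair (7) represents the box $\prod_i[\underline x_i,\overline x_i]$, in which some intervals may have their endpoints reversed. In the lossless case, each reversed interval costs at most one step of preview.

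**Theorem 6.** Suppose a lossless network system satisfies (b), and let $N$ be the number of indices with $\overline x_i<\underline x_i$. Then $\Sigma$ is safe in $S$ with preview $\min(N+1,n)$.

## V. Illustrative Examples

### A. Saturation of the disturbance tolerance

Consider the Brunovsky system of [1, Section V-A]:
$$x_k^+=x_{k+1}+d_k\ \ (k<n),\qquad x_n^+=u+d_n,\qquad |x_k|\le1,\quad |d_k|\le c.$$
The state constraints imply $|u|\le1+c$, so we may add this bound. An equilibrium for $\overline d$ has $x_k-x_{k+1}=c$. By Theorems 5 and 6, some preview suffices exactly when $(n-1)c\le2$. We can then take $\overline x_k=-\underline x_k=1-(k-1)c$.

For $n=10$ the limit is $c=2/9$, and the invariant box has half-widths
$$1,\ \tfrac79,\ \tfrac59,\ \tfrac39,\ \tfrac19,\ -\tfrac19,\ -\tfrac39,\ -\tfrac59,\ -\tfrac79,\ -1.$$
Five are negative, so preview $6$ suffices.

No invariant pair in $S^\epsilon$ with $\epsilon<1/9$ has $\dim Q<5$. To see this, apply (6) with $\lambda=(\mu_2,\dots,\mu_n,0)$ and $d_k=c\operatorname{sign}\lambda_k$. This gives $\phi(\mu)\le\phi(\lambda)+(1+\epsilon)|\mu_1|-c\sum_{k\ge2}|\mu_k|$. Iterating,
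$$\phi(\mu)\le\sum_k\big(1+\epsilon-(k-1)c\big)|\mu_k|.$$
Hence $\phi(\mu)+\phi(-\mu)<0$ for every nonzero $\mu\in\operatorname{span}(e_6,\dots,e_{10})$. If $\dim Q<5$, one such $\mu$ is constant on $Q$. Then $\phi(\mu)+\phi(-\mu)=h_P(\mu)+h_P(-\mu)\ge0$, a contradiction.

Theorem 4 now gives $p\ge6$. The saturation time observed in [1] is therefore one more than the least dimension of $Q$.

### B. A pair in which both sets are full-dimensional

Let $A$ be the rotation of $\mathbb R^2$ by $45^\circ$. Let $B=I$, $D=[-1,1]^2$, $U=AD$ and $S=\rho\mathbb B\times U$. Put $g=(h_D-h_U)/2$. Then $g(A^\top\lambda)=-g(\lambda)$, and almost everywhere
$$|\nabla g|=\rho_0:=\sqrt{1-1/\sqrt2}\approx0.541.$$
Inequality (6) becomes
$$\phi(\mu)-\phi(\lambda)+2g(\lambda)\le\rho\,|\mu-A^\top\lambda|.$$
Write $\phi=g+\psi$. Taking $\mu=A^\top\lambda$ gives $\psi(A^\top\lambda)\le\psi(\lambda)$, and equality follows from $A^8=I$. Given this equality, the inequality says exactly that $\phi$ is $\rho$-Lipschitz. Then $\phi\circ A^\top=\psi-g$ is also $\rho$-Lipschitz, so $|\nabla\psi|^2+\rho_0^2\le\rho^2$ by the parallelogram law.

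Thus an invariant pair exists exactly when $\rho\ge\rho_0$, and $(D/2,U/2)$ is one. At $\rho=\rho_0$, every pair has $\psi=0$, that is, $P+U/2=Q+D/2$. Comparing edges shows that $P$ and $Q$ are both two-dimensional. Unlike in (7), they cannot be placed in complementary subspaces.

With one step of preview we would have a pair with $Q=\{0\}$, and hence $P+U=AP+D$. Then $P\subseteq\rho\mathbb B$ has edges of length at least $2$ with each of the normals $\pm e_1,\pm e_2$. This forces $\rho\ge\sqrt2$. Up to an arbitrarily small margin in $S$, a long preview therefore lowers the required radius from at least $1.414$ to about $0.541$.

## VI. Conclusion

For stabilizable dynamics affine in the state and input, with a compact convex safe set, strict safety with some preview is equivalent to strict invariance of a formal difference of two convex sets. Such a difference can be sought with the standard iteration in the original state dimension. We have not bounded the number of facets or iterations this requires. Noisy preview and nonconvex safe sets remain open.

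## VII. Appendix

Let $G_d=\{(x,f(x,u,d))\mid(x,u)\in S\}$. This set is compact and convex.

**Proof of Lemma 1.** Fix $w$ and $x_0\in V(w)$. It suffices to give a controller that is safe in $S^{2\kappa R/p}$ from $(x_0,w(0),\dots,w(p-1))$.

For each word in $D^p$, fix an infinite safe trajectory for some extension of that word. For $s\ge1$, let plan $s$ be the trajectory assigned to $(d(s),\dots,d(s+p-1))$, started at time $s$. For $1-p\le s\le0$, let plan $s$ be a fixed safe trajectory for $w$, started from $x_0$ at time $0$. Plan $s$ obeys the actual dynamics up to time $s+p$.

Let $(\hat x(t),\hat u(t))\in S$ be the average of plans $t-p+1,\dots,t$ at time $t$. It is known at time $t$, and $\hat x(0)=x_0$. One plan is replaced at each step, so
$$\hat x(t+1)=f(\hat x(t),\hat u(t),d(t))+j(t),\qquad |j(t)|\le\delta:=2R/p.$$
Write $x(t)=\hat x(t)+\delta z(t)$, so that $z(0)=0\in\Omega$. If $z(t)\in\Omega$, apply $u(t)=\hat u(t)+\delta v$ with $v$ from Assumption 1. Then $(x(t),u(t))\in S^{\kappa\delta}$, and
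$$z(t+1)=A(d(t))z(t)+B(d(t))v-j(t)/\delta\in\Omega.\qquad ∎$$

**Proof of Lemma 2.** Definition 2 says that for every $d$,
$$P\times(-Q)\subseteq G_d+\big(Q\times(-P)\big).$$
Both sides are compact and convex. Comparing their support functions at $(\mu,-\lambda)$, the inclusion is equivalent to
$$h_P(\mu)+h_Q(\lambda)\le H_d(\mu,\lambda)+h_Q(\mu)+h_P(\lambda)\quad\text{for all }\mu,\lambda.\qquad ∎$$

**Proof of Theorem 1.** For $a\in P$ and $q\in Q$, let
$$\Gamma_d(a,q)=\{(a',b)\in P\times Q\mid(a-b,\ a'-q)\in G_d\}.$$
This correspondence has a closed graph and convex values. Its values are nonempty by (3).

Fix $w$, a horizon $T$, and points $a_0\in P$ and $b_T\in Q$. Consider the correspondence
$$(a_{t+1},b_t)_{t=0}^{T-1}\ \mapsto\ \prod_{t=0}^{T-1}\Gamma_{w(t)}(a_t,b_{t+1})$$
on the compact convex set $(P\times Q)^T$. By Kakutani's theorem it has a fixed point. At this point, $x(t)=a_t-b_t$ satisfies $(x(t),x(t+1))\in G_{w(t)}$ for $t<T$. Hence safe trajectories of every length exist. Compactness of $S$ gives an infinite one, so $V(w)\ne\emptyset$.

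If $x_0\in P\ominus Q$, replace the constant $a_0$ by $x_0+b_0\in P$. Kakutani's theorem still applies and now gives $x(0)=x_0$. Thus $x_0\in V(w)$ for every $w$. The last assertion follows from Lemma 1. ∎

The proofs of Theorems 2 and 4 use two further lemmas.

**Lemma 3.** Let $\{V_i\}$ be a nonempty family of nonempty compact convex subsets of $R\mathbb B$. Put $\phi=\inf_ih_{V_i}$ and $P=\bigcap_i(V_i+Q)$. Then $P\ne\emptyset$ and
$$\phi(\mu)-\delta|\mu|\le h_P(\mu)-h_Q(\mu)\le\phi(\mu)\quad\text{for all }\mu, \tag{8}$$
in each of these cases:

(a) $Q=r\mathbb B$, $r\ge2R$ and $\delta=R^2/r$;

(b) $Q=rQ_0$ with $Q_0$ smooth, $\delta>0$ is given, and $r$ is large enough.

*Proof.* The upper bound follows from $P\subseteq V_i+Q$. For the other claims, fix a unit vector $\mu$ and choose $v_i\in V_i$ maximizing $\mu\cdot v$. Then $0\le\mu\cdot v_i-\phi(\mu)\le2R$.

(a) Let $s=\sqrt{r^2-R^2}\ge R$ and $a=(\phi(\mu)+s)\mu$. The component of $a-v_i$ along $\mu$ lies in $[s-2R,s]\subseteq[-s,s]$. The orthogonal component has norm at most $R$. Hence $|a-v_i|\le r$ for all $i$, so $a\in P$. This gives (8), because $r-s\le R^2/r$.

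(b) We claim that for all large $r$, we have $q+y/r\in Q_0$ whenever $\mu$ is an outer unit normal at $q\in Q_0$, $|y|\le2R+\delta$ and $\mu\cdot y\le-\delta$.

Otherwise there are counterexamples $(r_k,q_k,\mu_k,y_k)$ with $r_k\to\infty$. Separation gives unit vectors $\nu_k$ with
$$\nu_k\cdot(q_k+y_k/r_k)>h_{Q_0}(\nu_k)\ge\nu_k\cdot q_k.$$
Pass to a limit $(q,\mu,y,\nu)$ along a subsequence. Both $\mu$ and $\nu$ are outer unit normals at $q$, so they are equal. But $\nu\cdot y\ge0$ and $\mu\cdot y\le-\delta$, a contradiction.

Now let $q\in Q_0$ maximize $\mu\cdot q$, and put $a=rq+(\phi(\mu)-\delta)\mu$. The claim, applied to $y=(\phi(\mu)-\delta)\mu-v_i$, gives $a-v_i\in rQ_0$ for all $i$. Hence $a\in P$, and (8) follows. ∎

**Lemma 4.** Suppose Assumption 1 holds, $\phi:\mathbb R^n\to\mathbb R$ satisfies (6), and nonempty compact convex sets $P,Q$ satisfy (8). Then $(P+\delta\Omega,Q)$ is an invariant pair in $S^{\kappa\delta}$.

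*Proof.* Fix $\mu,\lambda,d$, and let $(x,u)\in S$ attain $H_d(\mu,\lambda)$. By (6) and (8), $\psi=h_P-h_Q$ satisfies
$$\psi(\mu)-\psi(\lambda)\le\mu\cdot x-\lambda\cdot f(x,u,d)+\delta|\lambda|.$$
Let $z\in\Omega$ maximize $\mu\cdot z$, and take $v$ from Assumption 1. Then
$$h_\Omega(\mu)-h_\Omega(\lambda)\le\mu\cdot z-\lambda\cdot\big(A(d)z+B(d)v\big)-|\lambda|.$$
Add $\delta$ times this inequality to the previous one. The right side becomes
$$\mu\cdot(x+\delta z)-\lambda\cdot f(x+\delta z,u+\delta v,d),$$
and $(x+\delta z,u+\delta v)\in S^{\kappa\delta}$. Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** All the sets $V(w)$ are nonempty. We first show that $\phi=\inf_wh_{V(w)}$ satisfies (6).

Fix $\mu,\lambda,d$ and $w$. Let $dw$ denote $d$ followed by $w$, and let $x\in V(dw)$ maximize $\mu\cdot x$. There is $u$ with $(x,u)\in S$ and $f(x,u,d)\in V(w)$. Therefore
$$\phi(\mu)-h_{V(w)}(\lambda)\le\mu\cdot x-\lambda\cdot f(x,u,d)\le H_d(\mu,\lambda).$$
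Taking the supremum over $w$ gives (6).

By Lemmas 3 and 4, the set $\bigcap_w(V(w)+Q)+\delta\Omega$ forms an invariant pair with $Q$ in $S^{\kappa\delta}$. It contains $I_\infty(S)+Q$, since $0\in\Omega$. This proves (a) and (b).

For (c), choose a polytope $\Omega'\ni0$ with $\Omega'\subseteq2\Omega\subseteq\Omega'+\mathbb B$. It satisfies Assumption 1 with constant $2\kappa$, because $y+2\mathbb B\subseteq\Omega'+\mathbb B$ implies $y+\mathbb B\subseteq\Omega'$. Take $P,Q$ from Lemma 3(a), and polytopes $P'\subseteq P$ and $Q'\supseteq Q$ within Hausdorff distance $\delta$ of them. These satisfy (8) with $3\delta$. By Lemma 4, $(P'+3\delta\Omega',Q')$ is invariant in $S^{6\kappa\delta}$. Finally, take $r$ so large that $6\kappa\delta\le\epsilon$. ∎

**Proof of Corollary 2.** We have $c_p\le c_\infty$, and Theorem 1 gives $c(Q)\le c_\infty$. Also $S^\epsilon\subseteq\theta S$ with $\theta=1+\epsilon/\sigma$. Dividing all signals and sets by $\theta$ turns safety or invariance in $\theta S$ for $cD$ into the same property in $S$ for $(c/\theta)D$.

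Lemma 1 thus gives $c_\infty\le(1+2\kappa R/(\sigma p))c_p$, so $c_p\to c_\infty$. Theorem 2(a) gives $c_\infty\le\theta\,c((r/\theta)\mathbb B)$ with $\epsilon=\kappa R^2/r$. Adding a ball to both sets of a pair shows that $c((r/\theta)\mathbb B)\le c(r\mathbb B)$. ∎

**Proof of Theorem 3.** Part (a) follows from Theorem 2(b) by the same scaling.

For (b) and (c), consider the controllable system
$$x_1^+=x_2+d_1,\qquad x_i^+=u_i\quad(2\le i\le n).$$
Let $D=[-1,1]\times\{0\}^{n-1}$, and let $S$ be given by $|x_1|\le\eta$ and $|x_i|,|u_i|\le1$ for $i\ge2$. Safety requires $c\le1+\eta$. At $c=1+\eta$, the input $u_2(t)=-d_1(t+1)/c$, with the other inputs zero, is safe from the zero augmented state. Hence $c_2=c_\infty=1+\eta$.

Let $(P,Q)$ be invariant for $cD$, and put $\nu_\pm=e_1\pm\tau e_2$ with $\tau>0$. We apply (6) three times:

- $(\mu,\lambda)=(0,e_1)$ with $d_1=c$ gives $\phi(e_1)\ge c-1$.
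- $(\mu,\lambda)=(\pm e_1,0)$ gives $\phi(\pm e_1)\le\eta$.
- $(\mu,\lambda)=(\nu_\pm,\pm\tau e_1)$ with $d_1=\pm c$ then gives $\phi(\nu_\pm)\le(1+\tau)\eta-\tau c$.

Put $\Delta=h_Q(\nu_+)+h_Q(\nu_-)-h_Q(2e_1)$. Subadditivity of $h_P$ gives $2\phi(e_1)\le\phi(\nu_+)+\phi(\nu_-)+\Delta$. Therefore
$$c\le\eta+\frac{1+\Delta/2}{1+\tau}. \tag{9}$$

For (c), $Q=r\mathbb B$ has $\Delta\le r\tau^2$. With $\tau=1/r$, (9) gives $c\le1+\eta-1/(2r+2)$.

For (b), some point of $Q_0$ has two distinct outer unit normals. We can assume they are linearly independent. Indeed, if they are $\pm\nu$, then $\nu$ is normal at every point of $Q_0$, and we can use a point that maximizes a direction orthogonal to $\nu$. Linear changes of state coordinates preserve pairs and tolerances. Choose coordinates in which the two normals are $\nu_\pm$ with $\tau=1/\eta$, and define the system in these coordinates. Then $\Delta=0$ for every $Q=rQ_0$, and (9) gives $c\le2\eta$. ∎

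**Proof of Theorem 4.** Fix a state in $C_{max,p}(S)$ and a safe controller. For a history $v=(d(0),\dots,d(t-1))$ extending the initial preview, let $F_v$ be the set of values of $x(t)$ over all continuations of $v$. The inputs $u(0),\dots,u(t-p)$ are determined by $v$. Hence $F_v\subseteq z_v+(W\cap R\mathbb B)$ for some $z_v\in W^\perp\cap R\mathbb B$.

Put $\phi_v(\mu)=\inf_{x\in F_v}\mu\cdot x$ and $\phi=\sup_v\phi_v$. Every $y\in F_{vd}$ equals $f(x,u,d)$ for some $(x,u)\in S$ with $x\in F_v$. Thus $\phi_v(\mu)-\phi_{vd}(\lambda)\le H_d(\mu,\lambda)$, and so $\phi$ satisfies (6).

Let $Q=W\cap r\mathbb B$ with $r\ge2R$, and let $\delta=R^2/r$. Apply Lemma 3(a) inside $W$ to the singletons of $F_v-z_v$, obtaining $P_v\subseteq W$. Support functions of subsets of $W$ depend only on the projection of $\mu$ onto $W$. Therefore $(z_v+P_v,Q)$ satisfies (8) for $\phi_v$ on all of $\mathbb R^n$.

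The sets $z_v+P_v$ are uniformly bounded. Let $P$ be the closed convex hull of their union. Taking suprema over $v$ shows that $(P,Q)$ satisfies (8) for $\phi$. Now apply Lemma 4 with $r$ large. ∎

**Proof of Theorem 5.** Theorem 1 gives (c)⇒(a). For (a)⇒(b), take a safe trajectory for a constant disturbance. Any limit point of its time averages is a safe equilibrium.

For (b)⇒(c), write $\mu_+=\max(\mu,0)$ and $\mu_-=\min(\mu,0)$, entrywise. The pair (7) has $\phi(\mu)=\mu_+\cdot\overline x+\mu_-\cdot\underline x$. Let
$$L(\mu,\lambda)=(\mu-A^\top\lambda,\,-B^\top\lambda),$$
so that $H_d(\mu,\lambda)=h_S(L(\mu,\lambda))-\lambda\cdot d$.

Each entry of $L(\mu,\lambda)$ has the form $\alpha-\beta$, where $\alpha$ and $\beta$ are nonnegative multiples of entries of $(\mu,\lambda)$. The numbers $\alpha_+-\beta_+$ and $\alpha_--\beta_-$ sum to $\alpha-\beta$, and they cannot have opposite signs. Since $S$ is a hyperbox, it follows that
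$$\begin{aligned}
h_S(L(\mu,\lambda))&=h_S(L(\mu_+,\lambda_+))+h_S(L(\mu_-,\lambda_-))\\
&\ge L(\mu_+,\lambda_+)\cdot(\overline x,\overline u)+L(\mu_-,\lambda_-)\cdot(\underline x,\underline u)\\
&=\phi(\mu)-\phi(\lambda)+\lambda_+\cdot\overline d+\lambda_-\cdot\underline d.
\end{aligned}$$
The last line uses the equilibrium equations. Its last two terms sum to $h_D(\lambda)\ge\lambda\cdot d$, which proves (6). ∎

**Proof of Theorem 6.** We adapt the temporally repeated flows of [12]. Form a directed graph on the nodes $1,\dots,n$ and a ground node.

- State $j$ is an arc from node $j$ to the node $i$ with $A_{ij}=1$.
- Input $k$ is an arc from the node $i$ with $B_{ik}=-1$ to the node $i'$ with $B_{i'k}=1$.

Any missing endpoint is the ground. In the time-expanded graph, $x_j(t)$ runs from layer $t-1$ to layer $t$, and $u_k(t)$ stays in layer $t$. The dynamics say exactly that node $(i,t)$ has net outflow $d_i(t)$.

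The signed static flow $z=(\overline x-\underline x,\overline u-\underline u)$ has net outflow $\overline d_i-\underline d_i\ge0$ at node $i$. By flow decomposition, $z$ is a nonnegative combination of cycles and of simple paths ending at the ground. All of them traverse arcs in the direction given by the sign of $z$. The weights $\omega_\pi$ of the paths $\pi$ starting at $i$ sum to $\overline d_i-\underline d_i$.

Write $d_i(t)=\underline d_i+\theta_i(t)(\overline d_i-\underline d_i)$ with $\theta_i(t)\in[0,1]$, and put $\theta_i(t)=0$ for $t<0$. Start from the constant flow $(\underline x,\underline u)$. For every $(i,t)$ and every path $\pi$ starting at $i$, add $\theta_i(t)\omega_\pi$ along the time-expanded copy of $\pi$ that starts at $(i,t)$. The result satisfies the dynamics.

Each time-expanded arc is used by at most one copy of each $\pi$, and all contributions to it have the sign of $z$. Its flow therefore lies between its two equilibrium values. So the trajectory stays in $S$.

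A path moves back one layer only when it traverses a state arc with $z_j<0$. It does so at most $N$ times. It also has at most $n$ arcs, and its last arc, which enters the ground, is not of this kind. Hence it moves back at most $\ell=\min(N,n-1)$ layers. Consequently $x(t)$ and $u(t)$ depend only on the disturbances up to time $t+\ell$, and $C_{max,\ell+1}(S)\ne\emptyset$. ∎
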